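# Detecting Density Levels in High Dimensions by Classifying One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We reduce density level detection on $\{0,1\}^d$ to polynomially many classification problems, for arbitrary data distributions and exponentially high levels. The benchmark consists of the models whose conditional log-odds, in a fixed coordinate order, are bounded combinations of base classifiers. Given an agnostic learner for products of two base classifiers, we find a set that covers each model's $\rho$-level set up to data mass $\varepsilon$. For fixed $\varepsilon$ its uniform measure is at most $e^{O(\sqrt d\log d)}/\rho$, and the order $\sqrt d$ is optimal among black-box reductions that reweight and relabel the data. For Bayesian networks with bounded degree, bounded log-odds and unknown graph, we replace this factor by a constant. A support vector machine then matches, up to $\varepsilon$, the excess mass of the smoothed level sets of all mixtures of boundedly many such networks. The last two algorithms need no oracle and take polynomial time when $\varepsilon$ and the stated bounds are fixed.

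## 1 Introduction

An anomaly detector accepts a set $S$ of observations as normal. This set should have large probability under the unknown data distribution $Q$ and small measure under a reference distribution $\mu$. For a level $\rho>0$ the two requirements are combined in the excess mass [2, 3]

$$\mathcal E(S):=Q(S)-\rho\mu(S),$$

which is maximized by the $\rho$-level set of $dQ/d\mu$. Steinwart, Hush and Scovel [1] showed that this density level detection (DLD) problem amounts to classifying the data against artificial samples from $\mu$. More precisely, $\mathcal E=1-(1+\rho)\mathcal R$ for a classification risk $\mathcal R$. Their aim was an efficient detector with guarantees under realistic assumptions.

In high dimensions the factor $1+\rho$ is an obstacle. Normal data typically occupy an exponentially small part of the space, so the relevant levels are exponential in the dimension $d$. The classifier then has to be exponentially accurate, and artificial samples almost never come near the data. One can instead fit a likelihood model and threshold it. However, a small fraction of ill-fitting data can lower the fitted log-likelihood of all the other data by an amount of order $d$.

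Polynomial-time guarantees for arbitrary $Q$ were recently obtained by Gao, Shan, Srinivas and Vijayaraghavan, who compete with Euclidean balls up to a volume factor $\exp(\tilde O(\sqrt d))$ [4]. For ellipsoids of condition number $\beta$ their factor is $O(\beta)^{\gamma d}$, with the uncovered mass multiplied by $O(1/\gamma)$ [5]. Robust estimation of Bayesian networks [6] assumes a known graph and that almost all data follow the model. Learning product mixtures [7] and list-decodable estimation [8] also make assumptions on the data. Detectors that predict each feature from other features are used in practice [9], but we know of no comparable guarantee for them.

We prove such guarantees without assumptions on $Q$. Section 2 gives a reduction for general base classifiers and determines its loss up to a logarithm in the exponent. Section 3 removes the dependence on $d$ for sparse Bayesian networks. Section 4 combines this with the hinge loss method of [1] to obtain nearly optimal excess mass.

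Throughout, $X=\{0,1\}^d$ with $d\ge2$, and $\mu$ is uniform. A *model* is a positive probability mass function $p$ on $X$, and $h_p:=2^dp$ is its density. We write $p_i(x)$ for the probability of $x_i=1$ given $x_{<i}$. The log-odds $a_i$ are defined by $p_i=\sigma(a_i)$, where $\sigma(u)=1/(1+e^{-u})$. For the model $q$ built by our algorithms we write $q_i=\sigma(b_i)$ and $r_i:=x_i-q_i$. A direct calculation gives

$$\ln\frac{p(x_i\mid x_{<i})}{q(x_i\mid x_{<i})}=r_i(a_i-b_i)-\mathrm{KL}(q_i\|p_i),\tag{1}$$

where KL is the divergence between Bernoulli distributions. A *$k$-junta* is a function of at most $k$ coordinates. Arithmetic operations, exp and ln have unit cost.

We use the following form of the VC inequality (see [15]). If a class of sets has VC dimension $v$ and $0\le\omega\le b$ is fixed, then polynomially many samples in $v,b,1/\varepsilon,\ln(1/\delta)$ estimate all expectations $\mathbb E[\omega1_S]$ within $\varepsilon$, with probability $1-\delta$.

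## 2 Detecting high density levels is a sequence of classification problems

For each $i$ let $\mathcal G_i$ be a class of $[-1,1]$-valued functions of $x_{<i}$ that contains the constant 1. Let $\mathcal P(\mathcal G,B)$ be the set of models in which each $a_i$ is a linear combination of members of $\mathcal G_i$ whose coefficients have absolute sum at most $B$.

**Definition 2.1** A *learner of strength $\alpha\in(0,1]$* for a class $\mathcal F$ receives a tolerance $\tau$, a confidence parameter $\delta$, and samples $(x,y)$, $y\in\{-1,1\}$, from an arbitrary distribution. With probability $1-\delta$ it returns a $[-1,1]$-valued $f$ with

$$\mathbb E[yf(x)]\ \ge\ \alpha\sup_{g\in\mathcal F}|\mathbb E[yg(x)]|-\tau .\tag{2}$$

A *pair learner* consists of such learners, with input $x_{<j}$, for the classes $\{gg':g\in\mathcal G_i,\ g'\in\mathcal G_j,\ i<j\}$, $j=2,\dots,d$.

For $\alpha=1$ and sign-valued functions, this is agnostic classification with respect to exclusive-ors of two base classifiers and their negations. Polynomial-time pair learners exist in the following two cases.

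- If $\mathcal G_i$ consists of the $k$-juntas for a fixed $k$, we minimize the empirical risk over $2k$-juntas. This has strength 1.
- Suppose $\mathcal G_i$ lies in the ball of radius $R$ of a reproducing kernel Hilbert space with feature map $\Phi_i$, where $\|\Phi_i\|\le1$. Gaussian kernels are an example. We estimate $\mathbb E[y\,\Phi_i\otimes\Phi_j]$ for each $i<j$ and return the longest estimate, normalized. This has strength $R^{-2}$.

Our tool is the boosting argument behind regularity lemmas and multicalibration [10, 11].

**Lemma 2.2** Let $\tau\in(0,1/2)$, and let $W$ be a finite set of functions $\{0,1\}^{j-1}\times[\tau,1-\tau]\to[-1,1]$. Given a learner of strength $\alpha$ for $\mathcal F$, we can find, with any prescribed confidence, a $[\tau,1-\tau]$-valued function $q_j$ of $x_{<j}$ such that

$$|\mathbb E_Q[r_j\,w(x_{<j},q_j)\,g]|\le5\tau/\alpha\qquad(w\in W,\ g\in\mathcal F).$$

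This takes at most $\tau^{-2}$ updates and $(\tau^{-2}+1)|W|$ calls to the learner.

**Proof:** Start with $q_j=1/2$. For each $w$, run the learner on $x\sim Q$ with random labels of conditional mean $r_jw$, and let $f$ be its output. Estimate $\mathbb E[r_jwf]$ within $\tau$ from fresh samples. If all estimates are below $3\tau$, then (2) gives the assertion.

Otherwise, take a $w$ whose estimate is at least $3\tau$. Replace $q_j$ by $q_j+\tau wf$, clipped to $[\tau,1-\tau]$, and repeat. Let $q^*$ be $\mathbb E[x_j\mid x_{<j}]$ clipped to the same interval. Before the update we have $\mathbb E[(q^*-q_j)wf]\ge\tau$. Hence the update lowers $\mathbb E(q^*-q_j)^2\le1$ by at least $2\tau^2-\tau^2$. ∎

The residual $r_j$ is the expected difference between the real bit and an artificial bit drawn from $q_j$. As in [1], we thus classify real against artificial data, but the two now differ in a single coordinate. The next theorem makes the terms $r_i(a_i-b_i)$ in (1) nearly uncorrelated under $Q$, for all competing models at once. Their sum then has small variance, whether or not $Q$ resembles any model.

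**Theorem 2.3** Given a pair learner of strength $\alpha$, there is an algorithm with the following property. For every $Q$, with probability $1-\delta$, it returns a model $q$ such that for all $B$ and all $p\in\mathcal P(\mathcal G,B)$, with $A:=B+\ln(5d^2/\alpha)$,

i) $Q(p>e^tq)\le A^2(d+1)/t^2$ for all $t>0$;

ii) $Q(p\ge e^{-L},\ q<e^{-s})\le A^2(s+2)/(s-L)^2$ for all $L\ge0$ and integers $s>L$.

All calls have tolerance $\alpha/(5d^2)$. The numbers of calls, samples and further operations are polynomial in $d,1/\alpha,\ln(1/\delta)$. The same holds for evaluating and sampling $q$, if evaluating a returned classifier counts as one operation.

**Proof:** Put $\tau:=\alpha/(5d^2)$, $\beta:=\ln(1/\tau)$ and $\ell_i:=-\ln q(x_i\mid x_{<i})$. For $s=0,\dots,\lceil d\beta\rceil$ define the gates

$$\chi^s_j:=1\{\ell_1+\dots+\ell_{j-1}\le s\}.$$

Set $q_1=1/2$. Construct $q_2,\dots,q_d$ successively by Lemma 2.2, using the weights

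$$\chi_j^s\,r_i\,(b_i/\beta)^{e}(b_j/\beta)^{e'},\qquad i<j,\quad e,e'\in\{0,1\}.\tag{3}$$

Note that $|b_i|\le\beta$ and $|r_i|\le\ell_i\le\beta$.

Fix $p$ and $s$, and write $\xi_i:=r_i(a_i-b_i)$ and $M:=\sum_i\chi_i^s\xi_i$. The function $a_i-b_i$ is a combination of $b_i/\beta$ and members of $\mathcal G_i$, with coefficients of absolute sum at most $A$. Moreover, $\chi^s_i\chi^s_j=\chi^s_j$ for $i<j$. Lemma 2.2 therefore bounds each off-diagonal term of $\mathbb EM^2$ by $A^2/d^2$. Since $\sum_i\chi_i^sr_i^2\le\min\{s+1,d\}$, we obtain

$$\mathbb E_QM^2\le A^2(\min\{s+1,d\}+1).\tag{4}$$

For $s=\lceil d\beta\rceil$ all gates equal 1, and (1) gives $\ln(p/q)\le M$. Now i) follows from (4) and Markov's inequality.

In ii) the event is empty for $s\ge d\beta$. Otherwise, take $x$ in the event, and let $j$ be the last index with $\chi_j^s(x)=1$. Then $\ell_1+\dots+\ell_j>s$, while the corresponding sum for $p$ is at most $L$. Hence $M(x)\ge s-L$ by (1), and (4) applies again. ∎

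Every $\rho$-level set of a density has measure at most $1/\rho$. We can now cover all of them nearly within this budget.

**Corollary 2.4** Let $0<\rho\le2^d$, $L:=\ln(2^d/\rho)$ and $t:=A\sqrt{2(L+3)/\varepsilon}+2A^2/\varepsilon$. Then $S:=\{q\ge e^{-\lceil L+t\rceil}\}$ satisfies

$$\mu(S)\le e^{t+1}/\rho\qquad\text{and}\qquad Q(\{h_p\ge\rho\}\setminus S)\le\varepsilon\quad\text{for all }p\in\mathcal P(\mathcal G,B).$$

**Proof:** The set has at most $e^{L+t+1}$ points. By Theorem 2.3 ii) the missed mass is at most $A^2(L+t+3)/t^2\le\varepsilon$. ∎

For fixed $\varepsilon$, $B=O(\log d)$ and $\alpha=d^{-O(1)}$, the loss is $e^{O(\sqrt d\log d)}$. It is smaller when the level sets have few points. For instance, let $C$ be defined by constraints $2x_i-1=g_i(x_{<i})$, $i\in I$, with sign-valued $g_i\in\mathcal G_i$. Taking $a_i=g_i\ln d$ on $I$ and $a_i=0$ elsewhere gives $h_p\ge1/(e\mu(C))$ on $C$. Thus we cover $C$ up to mass $\varepsilon$ with $|C|\exp\big(O(\sqrt{\ln|C|}\,\log d+\log^2d)\big)$ points.

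Let us now show that both the square root and the use of pairs are necessary. A *relabelling reduction* is an algorithm that samples from $Q$ and accesses $\mathcal G$ only through calls of the following kind. It names $j$ and a function $w:X\to[-1,1]$. It receives some function of $x_{<j}$ that satisfies (2) with $\alpha=1$, for $x\sim Q$ and labels of conditional mean $w(x)$. The algorithm of Theorem 2.3 has this form.

**Theorem 2.5** Let $d=2m$ with $m$ even and sufficiently large. Consider a relabelling reduction that uses at most $N=2^{m/8}$ samples and calls to a pair learner, with tolerances at least $1/N$. Then there are $\mathcal G$, $Q$, $p\in\mathcal P(\mathcal G,1)$ and valid answers to the calls such that, for $\rho=e^{\sqrt m/12}$,

$$Q(h_p\ge\rho)\ge1/3,$$

while with probability at least $1/2$ the output satisfies $Q(S)\le\mu(S)+1/N$. If only learners for the classes $\mathcal G_j$ are available, the same holds with $\rho=e^{m/3}$.

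In particular, missing at most mass $1/6$ of the level set forces $\mu(S)\ge1/7$. This exceeds the budget $1/\rho$ by the factor $\rho/7$.

**Proof:** Put $\eta:=1/(4\sqrt m)$. Let $V$ be uniform on the vectors in $\{-1,1\}^m$ with sum zero. Let $Z\in[-1,1]^m$ equal $\eta\mathbf 1$ or $-\eta\mathbf 1+\eta\sqrt{2(m-1)}\,V$, each with probability $1/2$. Since $\mathbb EV_iV_l=-1/(m-1)$, we have $\mathbb EZ_i=\mathbb EZ_iZ_l=0$ for $i\ne l$.

For every $z\in\{0,1\}^m$, independently draw a copy $Z(z)$ and a uniform $Y(z)\in\{0,1\}^m$. Let $Q$ be uniform on the points $(z,Y(z))$, and put $g_i(z):=(2Y_i(z)-1)Z_i(z)$. For $i\le m$ define

$$\mathcal G_i=\{1\},\qquad\mathcal G_{m+i}=\{1,g_i\},\qquad a_i=0,\qquad a_{m+i}=g_i .$$

Whenever $Z(z)=\eta\mathbf 1$, we have $\ln h_p(z,Y(z))=m\ln(2\sigma(\eta))\ge m\eta/3$. With probability tending to 1 this happens for at least a third of all $z$.

Tentatively answer each call $w$ by the constant $\operatorname{sign}\mathbb E_\mu w$. All calls and the output $S$ are then determined by the samples and the algorithm's coins. Condition on these, which fixes $Y(z)$ for at most $N$ values of $z$. By Hoeffding's inequality and a union bound, with probability tending to 1 all the quantities

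$$\mathbb E_Qw-\mathbb E_\mu w,\qquad\mathbb E_Q[wg_i],\qquad\mathbb E_Q[wg_ig_l]\ \ (i\ne l),\qquad Q(S)-\mu(S)$$

have absolute value at most $2N2^{-m}+2^{-m/4}\le1/(2N)$. In that case every tentative answer is valid. An invalid one may be replaced by any valid answer. Averaging gives a fixed $(Y,Z)$ with the claimed properties.

Without products only $\mathbb EZ_i=0$ is needed. We then take $Z=\pm\mathbf 1$ and use $\ln(2\sigma(1))>1/3$. ∎

## 3 For sparse Bayesian networks the loss is independent of the dimension

Theorem 2.5 shows that a smaller loss requires some structure of the models. We now use sparsity.

**Definition 3.1** Let $k,B\ge1$. We write $\mathcal J$ for the set of models whose log-odds $a_i$ are $k$-juntas bounded by $B$. We write $\mathcal N\subset\mathcal J$ for those in which, in addition, each coordinate is an argument of at most $k$ of the $a_i$.

Thus $\mathcal N$ consists of Bayesian networks of bounded degree that respect the coordinate order. Their graphs are unknown and may differ.

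**Theorem 3.2** Fix $k,B$ and $\varepsilon\in(0,1)$. There are a constant $C$ and an algorithm with running time polynomial in $d$ and $\ln(1/\delta)$ such that, for every $Q$, with probability $1-\delta$ the algorithm returns a model $q$ with

$$Q(p>Cq)\le\varepsilon\qquad\text{for all }p\in\mathcal N .$$

Consequently, for every $\rho$ the set $\{h_q\ge\rho/C\}$ has measure at most $C/\rho$ and misses at most mass $\varepsilon$ of each set $\{h_p\ge\rho\}$.

The proof uses the negative term in (1), which we have discarded so far. We write

$$M_p:=\sum_ir_i(a_i-b_i),\qquad V_p:=\sum_i(p_i-q_i)^2,\qquad\Delta(p,p'):=\sum_i\|p_i-p'_i\|_\infty^2 .$$

With $\kappa:=3\sigma'(B+1)^{-2}$ we have, for $p\in\mathcal J$,

$$2(p_i-q_i)^2\le\mathrm{KL}(q_i\|p_i)\le\kappa(p_i-q_i)^2,\qquad q_i(1-q_i)(a_i-b_i)^2\le\kappa(p_i-q_i)^2.\tag{5}$$

The first two inequalities are Pinsker's inequality and the $\chi^2$ bound. The third follows from the mean value theorem if $|b_i|\le B+1$. Otherwise $|p_i-q_i|\ge\sigma'(B+1)$, and its left side is at most $4b_i^2e^{-|b_i|}\le3$.

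We would like to stop $M_p$ once $V_p$ reaches a value $v$. Its fluctuations would then have order $\sqrt v$, against a drift of order $-v$. However, this stopping rule depends on the unknown $p$. We replace $p$ by a model fitted to the *predictions* of $q$ at $O(\log d)$ random data points. As in random sample consensus [12], we try many such tuples.

**The construction.** Draw $n$ points from $Q$, and let $\hat Q$ and $\hat{\mathbb E}$ refer to their empirical distribution. Put $\gamma:=\sigma(-B)$, $\lambda:=\gamma^{2k}/2$ and

$$m:=\lceil8\lambda^{-1}\ln(2(2d+1)^{2k})\rceil .$$

Draw $\lceil2(2/\varepsilon)^m(n+\ln(2/\delta))\rceil$ independent uniform $m$-tuples $U$ from the sample.

A *pattern* assigns values to a nonempty set of at most $2k$ coordinates. It is *rare* for $U$ if fewer than $\lambda m/2$ points of $U$ match it. For each $U$, greedily choose a maximal family of rare patterns with disjoint coordinate sets, and let $F_U$ be the union of these sets.

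Once $q_i$ is built, let $p_i^U$ be the least squares fit to $q_i$ on $U$ among the $[\gamma,1-\gamma]$-valued $k$-juntas of the coordinates $\{1,\dots,i-1\}\setminus F_U$. Ties are broken by a fixed rule throughout. We call the resulting model $p^U\in\mathcal J$ an *anchor*. Its gates are

$$\chi_j:=1\Big\{\sum_{i<j}(p_i^U-q_i)^2\le R\Big\},\qquad R=1,\dots,d .$$

Choose $\tau=d^{-O(1)}$ such that $5\tau(B+\beta)^2d^2\le1$, where $\beta=\ln(1/\tau)$. For $j=1,\dots,d$, apply Lemma 2.2 to $\hat Q$, with $\mathcal F$ the $[-1,1]$-valued $4k$-juntas of $x_{<j}$. The learner is exact maximization over sign-valued juntas. For every gate we use the weights (3) together with $\chi_j(1-2q_j)(b_j/\beta)^e$, $e\in\{0,1,2\}$.

We need three properties of this construction.

First, $q$ is determined by at most $d\tau^{-2}$ updates. Each is described by $m$ points of $X$, a sign-valued junta and a few indices. Hence $q$ belongs to a fixed family of $\exp(d^{O(1)})$ models that does not depend on $n$.

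Second, let $\varphi_i=g_i-eb_i$, where $e\in\{0,1\}$ and $g_i$ is a $2k$-junta of $x_{<i}$ bounded by $B$. Then every sequence of gates satisfies

$$\hat{\mathbb E}\Big(\sum_i\chi_ir_i\varphi_i\Big)^2\le\hat{\mathbb E}\sum_i\chi_iq_i(1-q_i)\varphi_i^2+1.\tag{6}$$

Indeed, substitute $r_i^2=q_i(1-q_i)+r_i(1-2q_i)$ on the diagonal. Each of the $d^2$ remaining terms is at most $5\tau(B+\beta)^2$ by Lemma 2.2.

Third, say that $U$ *represents* a subsample $G$ if all its points come from $G$ and every pattern that is rare for $U$ has frequency at most $\lambda$ in $G$. Let $|G|\ge\varepsilon n/2$. Conditionally on $U$ coming from $G$, a pattern of frequency above $\lambda$ is rare with probability at most $e^{-\lambda m/8}$, by Chernoff's bound. There are at most $(2d+1)^{2k}$ patterns, so $U$ represents $G$ with probability at least $(\varepsilon/2)^m/2$. A union bound over the $2^n$ subsamples shows that, with probability $1-\delta/2$, *every* such $G$ is represented by one of our tuples. We assume this from now on. In particular, $G$ may depend on $q$.

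**Lemma 3.3** Let $\theta\in(0,1]$, and let $p,p'\in\mathcal J$ satisfy $\Delta(p,p^U)\le D$ and $\Delta(p',p^U)\le D$ for some anchor. Then

i) $\hat Q(p\ge\theta q,\ V_p>u)\le36\kappa(u+D)/u^2$ for $u\ge\max\{1,\ln(1/\theta)\}$;

ii) $\hat Q\big(p\ge\theta q,\ \max\{|\ln(p/q)|,|\ln(p'/q)|\}>C\big)\le\varepsilon$ for a constant $C=C(B,D,\theta,\varepsilon)$.

**Proof:** For $v\ge1$ use the gates of $U$ with $R=\min\{d,\lceil2v+2D\rceil\}$. They all equal 1 on $\{V_p\le v\}$. At every point,

$$\sum_i\chi_i(p_i'-q_i)^2\le2(R+1)+2D\le8(v+D).$$

Hence (5) and (6) give

$$\hat{\mathbb E}\big[M_{p'}^2\,1\{V_p\le v\}\big]\le9\kappa(v+D),\tag{7}$$

and likewise with $M_p$ in place of $M_{p'}$.

By (1) and (5), $\ln(p/q)\le M_p-2V_p$. On the event in i) we therefore have $M_p\ge V_p$. Splitting it according to $2^lu<V_p\le2^{l+1}u$ and using (7) bounds its probability by

$$\sum_{l\ge0}\frac{9\kappa(2^{l+1}u+D)}{4^lu^2}\le\frac{36\kappa(u+D)}{u^2}.$$

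For ii), choose $u$ so that this is at most $\varepsilon/2$. On $\{V_p\le u\}$ we have $V_{p'}\le2u+8D$. Hence $|\ln(p'/q)|\le|M_{p'}|+\kappa(2u+8D)$ there, and likewise for $p$. Now apply (7) and Markov's inequality. ∎

The main step is to show that every network that competes with $q$ on a noticeable part of the data is close to an anchor.

**Proposition 3.4** For $\theta\in(0,1]$ there is a constant $D=D(k,B,\theta,\varepsilon)$ such that every $p\in\mathcal N$ with $\hat Q(p\ge\theta q)\ge\varepsilon$ satisfies $\Delta(p,p^U)\le D$ for some anchor.

**Proof:** Let $v$ be a median of $V_p$ among the sample points with $p\ge\theta q$. Let $G$ consist of those among them with $V_p\le v$. Then $\hat Q(G)\ge\varepsilon/2$, so some $U$ represents $G$.

We first bound the number $f$ of patterns that form $F_U$. Consider one that assigns the values $z_i$ to the coordinates $i_1<\dots<i_s$. Let $I_l$ indicate that $x$ matches its first $l$ values, with $I_0=1$. Then

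$$I_s-\gamma^s=\sum_{l=1}^s\gamma^{s-l}I_{l-1}\big(1\{x_{i_l}=z_{i_l}\}-\gamma\big).$$

Since $p_i\in[\gamma,1-\gamma]$, we also have

$$1\{x_i=z_i\}-\gamma\ge(2z_i-1)r_i-|p_i-q_i|.$$

Sum over the $f$ disjoint patterns and apply the Cauchy–Schwarz inequality. The number of these patterns matched by $x\in G$ is then at least

$$2\lambda f+\sum_{i\in F_U}r_i\varphi_i-\sqrt{2kfv},$$

where each $\varphi_i$ is a $2k$-junta of $x_{<i}$ bounded by 1. Its mean over $G$ is at most $\lambda f$, because $U$ represents $G$. By (6) with $R=d$, the middle sum has second moment at most $kf/2+1$ under $\hat Q$. For $f\ge1$ it follows that

$$\lambda f\le\sqrt{2kfv}+\sqrt{3kf/\varepsilon},\qquad\text{and hence}\qquad f\le6k\lambda^{-2}(v+1/\varepsilon).$$

Since $p\in\mathcal N$, at most $k|F_U|\le2k^2f$ of the $p_i$ depend on a coordinate in $F_U$. Each contributes at most 1 to $\Delta(p,p^U)$. Every other $p_i$ is feasible in the least squares problem, so that

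$$\sum_{x\in U}(p_i^U-p_i)^2(x)\le4\sum_{x\in U}(p_i-q_i)^2(x).$$

The function $p_i^U-p_i$ depends on at most $2k$ coordinates, all outside $F_U$. By maximality no pattern on these coordinates is rare. The left side is therefore at least $(\lambda m/2)\|p_i^U-p_i\|_\infty^2$. Summing over $i$ yields

$$\Delta(p,p^U)\le2k^2f+8v/\lambda\le C'(v+1/\varepsilon)\tag{8}$$

with $C'=C'(k,B)$.

It remains to bound $v$. If $v/2\ge\max\{1,\ln(1/\theta)\}$, then the other half of the median property and Lemma 3.3 i) give

$$\frac\varepsilon2\le\hat Q(p\ge\theta q,\ V_p>v/2)\le\frac{144\kappa\,\big(v/2+C'(v+1/\varepsilon)\big)}{v^2}.$$

Thus $v$ is bounded by a constant, and (8) gives the assertion. ∎

**Proof of Theorem 3.2:** Let $p\in\mathcal N$. Either $\hat Q(p\ge q)<\varepsilon$, or Proposition 3.4 and Lemma 3.3 ii) apply with $\theta=1$ and $p'=p$. In both cases $\hat Q(p>Cq)\le\varepsilon$ for a constant $C\ge1$.

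Now $\ln p$ is a polynomial of degree at most $k+1$, and $q$ ranges over $\exp(d^{O(1)})$ models. The sets $\{p>Cq\}$ therefore form a class of VC dimension $d^{O(1)}$. For a polynomial $n$ we obtain $Q(p>Cq)\le2\varepsilon$ for all $p\in\mathcal N$, with probability $1-\delta$. Replace $\varepsilon$ by $\varepsilon/2$.

Finally, $(2/\varepsilon)^m=d^{O(1)}$, so all steps take polynomial time. ∎

## 4 A support vector machine with learned artificial samples

The anchors locate the relevant part of $X$ up to constant factors. Samples from them can therefore replace the samples from $\mu$ in [1], without any factor $1+\rho$ in the error.

Let $\mathcal M_K$ be the set of densities of mixtures of at most $K$ models from $\mathcal N$. Let $\Phi_\varepsilon$ be the set of nondecreasing, $1/\varepsilon$-Lipschitz functions $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$. We view $\phi(h/\rho)$ as a smoothed indicator of a level set.

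**Theorem 4.1** Fix $k,B,K$ and $\varepsilon\in(0,1)$. There is an algorithm with running time polynomial in $d$ and $\ln(1/\delta)$, uniformly in $\rho$, such that for every $Q$ and $\rho>0$ its output satisfies

$$\mathcal E(S)\ \ge\ \sup_{h\in\mathcal M_K,\ \phi\in\Phi_\varepsilon}\big\{\mathbb E_Q\phi(h/\rho)-\rho\,\mathbb E_\mu\phi(h/\rho)\big\}-\varepsilon\tag{9}$$

with probability $1-\delta$. Membership in $S$ can be decided in polynomial time.

**The algorithm.** Put $\eta:=\varepsilon/(2K+9)$ and run the construction of Section 3 with $\eta$ in place of $\varepsilon$. Let $S_0:=\{h_q>\rho/\eta\}$, so that $\rho\mu(S_0)\le\eta$. The constants $t_0$ and $n_0$ below depend only on $k,B,K,\varepsilon$ and are chosen in the proof.

For each list of at most $K$ anchors, with densities $\tilde h_c$ and repetitions allowed, define

$$J(x):=\{c:|\ln(\tilde h_c(x)/\rho)|\le t_0\},\qquad Z_J:=\{x:J(x)=J\}.$$

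Draw polynomially many points $z_1,\dots,z_{n'}$ from the average $\tilde h$ of these densities. Give them the weights $\omega:=1\{J\ne\emptyset\}\,\rho/\tilde h\le Ke^{t_0}$. Then minimize

$$\hat L(f):=\hat{\mathbb E}\big[1_{X\setminus S_0}(1-f)_+\big]+\frac1{n'}\sum_{l=1}^{n'}\omega(z_l)f(z_l)_+\tag{10}$$

over the functions that vanish on $Z_\emptyset$ and are polynomials of degree at most $n_0$ on each other $Z_J$. For the empty list, $f=0$ and the second term is omitted.

Up to a factor 2, (10) is a weighted hinge risk of $2f-1$. Minimizing it is a linear program of polynomial size. Let $\hat f$ be a minimizer. Among the sets $S_0\cup\{\hat f>t\}$, over all lists and all $t\in(0,1)$, return the set $S$ that minimizes

$$\hat Q(X\setminus S)+\frac1{n'}\sum_l\omega(z_l)1\{\hat f(z_l)>t\}.\tag{11}$$

The analysis uses one-sided polynomial approximation, in the spirit of [13, 14].

**Proof of Theorem 4.1:** Fix $h=\sum_cw_ch_c$ and $\phi$ that attain the supremum within $\eta$. Call a component $c$ *heavy* if $\hat Q(h_c\ge\eta^3h_q)\ge\eta$. By Proposition 3.4, each heavy component has an anchor $\tilde h_c$ within a constant $\Delta$-distance $D$. We consider the list of these anchors, and put $u_c:=\ln(h_c/\rho)$.

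We first localize the data. Let $C_1$ be the constant of Lemma 3.3 ii) for $\theta=\eta^3$, and set $t_0:=2C_1+2\ln(1/\eta)$. Let $C_2$ be the constant for $\theta=\eta e^{-t_0}$. Outside an exceptional set of $\hat Q$-mass at most $2K\eta$, every $x\notin S_0$ satisfies

$$h_c(x)>\eta^2\rho\ \Rightarrow\ c\in J(x),\qquad\quad c\in J(x)\ \Rightarrow\ |u_c(x)|\le t_0+2C_2.\tag{12}$$

Indeed, the first premise gives $h_c\ge\eta^3h_q$. This has mass less than $\eta$ unless $c$ is heavy. For heavy $c$, the lemma places both $h_c$ and $\tilde h_c$ within a factor $e^{C_1}$ of $h_q$, up to mass $\eta$. The second premise gives $\tilde h_c\ge\eta e^{-t_0}h_q$, and we apply the lemma with the two models interchanged.

Next we approximate $F_J(u):=\phi(\sum_{c\in J}w_ce^{u_c})$, where $J\ne\emptyset$ and $u=(u_c)_{c\in J}$. Apply (1) and (5) with the anchor in place of $q$. Under the anchor, $\ln(h_c/\tilde h_c)$ differs by at most $\kappa D$ from a martingale whose squared increment bounds sum to at most $D/\sigma'(B)^2$. On $Z_J$ we have $\rho\le e^{t_0}\tilde h_c$ for $c\in J$. Azuma's inequality thus gives a constant $C_3$ with

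$$\rho\mu(Z_J\cap\{\|u\|_2\ge t\})\le C_3e^{-t^2/C_3}\qquad(t\ge0).\tag{13}$$

Put $\zeta:=2^{-K}\eta/3$. Choose a cube $[-t_1,t_1]^J$, with constant $t_1\ge t_0+2C_2$, such that the part of $Z_J$ on which $u$ leaves the cube has $\rho\mu$-mass at most $\zeta$. On this cube $F_J$ is Lipschitz, uniformly in $\phi$ and the $w_c$. Extend it periodically by reflection and take a Fejér mean. This gives a trigonometric polynomial $\psi$ of constant degree, with values in $[0,1]$, such that $|\psi-F_J|\le\zeta e^{-t_0}$ on the cube.

The Taylor polynomial of $\psi$ of degree $s-1$ has error at most $C_4(C_4\|u\|_2)^s/s!$ for a constant $C_4$. For even $s$ this bound is itself a polynomial. Adding it yields a polynomial $P_J$ with

$$0\le P_J-\psi\le2C_42^{-s}e^{2C_4\|u\|_2}.$$

By (13), a constant $s$ ensures $\rho\int_{Z_J}(P_J-\psi)\,d\mu\le\zeta$.

Let $f^*:=P_J(u)$ on $Z_J$ and $f^*:=0$ on $Z_\emptyset$. Each $u_c$ is a polynomial in $x$ of degree at most $k+1$, so $f^*$ is feasible for $n_0=s(k+1)$. Since $F_J(u)\le\phi(h/\rho)$ and $\rho\mu(Z_J)\le e^{t_0}$, we get

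$$\rho\,\mathbb E_\mu f^*\le\rho\,\mathbb E_\mu\phi(h/\rho)+\eta .$$

Furthermore, $f^*\ge0$ everywhere. At points satisfying (12), the components outside $J(x)$ contribute at most $\eta^2$ to $h/\rho$. Hence $f^*\ge\phi(h/\rho)-2\eta$ there.

On $Z_J$ we have $|u_c|\le t_0+Bd$, so $f^*\le d^{O(1)}$. By Hoeffding's inequality a polynomial $n'$ suffices for

$$\hat L(\hat f)\le\hat L(f^*)\le1-\hat{\mathbb E}\phi(h/\rho)+\rho\,\mathbb E_\mu\phi(h/\rho)+(2K+4)\eta.\tag{14}$$

The average of (11) over $t\in(0,1)$ is at most $\hat L(\hat f)$. The value of (11) at the returned set is therefore bounded by (14) as well.

Finally, each candidate set is a Boolean combination of $S_0$ and boundedly many polynomial threshold sets of bounded degree. Since $q$ ranges over $\exp(d^{O(1)})$ models, these sets form a class of VC dimension $d^{O(1)}$. For polynomial $n$ and $n'$, the two terms in (11) are thus within $\eta$ of $Q(X\setminus S)$ and $\rho\mu(\hat f>t)$, for all lists simultaneously. Also $\hat{\mathbb E}\phi(h/\rho)$ is within $\eta$ of $\mathbb E_Q\phi(h/\rho)$. Adding $\rho\mu(S_0)\le\eta$ and the error in the choice of $h,\phi$ gives the total $(2K+9)\eta=\varepsilon$. Dividing $\delta$ among the events used completes the proof. ∎

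**Corollary 4.2** On the event of Theorem 4.1 the following hold.

i) For every $h\in\mathcal M_K$ we have $\mathcal E(S)\ge Q(h\ge\rho)-\rho\mu(h>(1-\varepsilon)\rho)-\varepsilon$.

ii) If $Q$ is within total variation distance $\xi$ of a mixture in $\mathcal M_K$, then $\mathcal E(S)\ge\max_{S'\subset X}\mathcal E(S')-2\xi-2\varepsilon$.

**Proof:** For i), let $\phi$ rise linearly from 0 to 1 on $[1-\varepsilon,1]$. For ii), let it rise on $[1,1+\varepsilon]$. Then

$$\int\phi(h/\rho)(h-\rho)\,d\mu\ \ge\ \int(h-\rho)_+\,d\mu-\varepsilon\rho\mu(h>\rho)\ \ge\ \int(h-\rho)_+\,d\mu-\varepsilon .$$

The last integral is the maximal excess mass of the mixture. Replacing the mixture by $Q$ changes both the first integral and this maximum by at most $\xi$. ∎

**Remark 4.3** The exponents of the running times in Theorems 3.2 and 4.1 depend on the fixed parameters and are large, so we make no claim about practical speed. All our algorithms use the coordinate order of the benchmark models. We do not know whether Theorem 3.2 remains true for an unknown order, or with $\mathcal J$ in place of $\mathcal N$.
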